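\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}

\title{The Approximation Threshold of Principal Ellipsoid Analysis:\\
Additive error $1/(4p)$ is achievable and NP-hard to improve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Ellipsoid Analysis (PEA) was proposed as an efficient non-linear alternative to PCA and $k$-means. It fits an axis-parallel ellipsoid with half-axes in $[1/\Lambda,1/\lambda]$ to data in $\R^p$. Its statistical guarantees concern the global minimizer of a non-convex mean squared loss. We determine how closely this minimum can be approached in polynomial time, for any fixed rational $0<\lambda<\Lambda$. Additive error $1/(4p)+2/p^2$ is achievable on every dataset. For every $\epsilon>0$, additive error $(1/4-\epsilon)/p$ is NP-hard, even when the data lie exactly on an admissible ellipsoid. Under the Exponential Time Hypothesis it requires time nearly exponential in $p$. On bounded data, the original PEA iteration attains the optimal constant once a zero coordinate is appended and the output is rounded. For clustering with any fixed $k\ge2$ and data of norm at most $M$, we find the threshold up to factors independent of $k$ and $p$. It has order $k^{-2}$ if $\lambda M\le1$ and order one if $\lambda M>1$. Both orders are attained by ellipsoids chosen without seeing the data.
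\end{abstract}
{\bf Keywords:} Ellipsoid Fitting, Clustering, Hardness of Approximation, Convex Relaxation.

\section{Introduction}
Much of the appeal of PCA comes from the fact that the estimator one analyzes is also the estimator one computes. For $k$-means this is nearly so when $k$ is fixed, since the objective can then be approximated within any factor $1+\epsilon$ in polynomial time \citep{kss}. \citet{pea} introduced Principal Ellipsoid Analysis to describe curved structure at a comparable computational cost. For bounded data, they bound the excess risk of the global empirical minimizer by $O(\sqrt{p\log n/n})$, and by $O(\sqrt{kp\log n/n})$ with $k$ clusters. Their block-coordinate descent, however, comes with local guarantees only. We ask how much of the global guarantee can be recovered by any efficient method.

Several neighboring problems have been studied. Some algebraic losses for ellipsoid fitting lead to semidefinite programs \citep{calafiore}. So does the exact fitting of a centered ellipsoid \citep{scpw}, whose threshold for random points was recently determined \citep{mw,ks}. \citet{ctef} allow a free center and rotations, and prove convergence to a local minimum. When all axes are fixed, PEA is a case of least-squares localization from ranges, for which semidefinite relaxations are known and need not be exact \citep{bsl}. In that setting, \citet{sidorenko} proposed adding a variable under the square root. They proved that this turns spurious local minima into saddle points for noiseless squared ranges, and gave numerical evidence for unsquared ranges. Convexity in the squared distances also underlies full-dimensional scaling \citep{deleeuw}. Our relaxation applies this lifting idea with unknown axes.

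On the side of lower bounds, $k$-means with unbounded $k$ has no approximation scheme unless $\mathrm P=\mathrm{NP}$ \citep{awasthi}, and optimal ratios are known for $\ell_q$ subspace approximation \citep{dtv,grsw}. We borrow the encoding of two-prover games as quadratic programs from \citet{br}; see \citet{brieden} for the hardness of maximizing a norm over a polytope. We know of no published global approximation guarantee or hardness result for the PEA objective.

The table gives our answer. The axis bounds $\lambda<\Lambda$ and the number of ellipsoids $k$ are fixed, the dimension $p$ is part of the input, and $M$ bounds the norms of the data. The lower bounds are worst-case and assume $\mathrm P\ne\mathrm{NP}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Best additive error in polynomial time & Reference\\
\midrule
$k=1$, $\lambda M\ge1/\sqrt2$ or no bound $M$ & $(1/4+o(1))/p$ & Theorems \ref{upper} and \ref{hard}\\
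$k\ge2$, $\lambda M\le1$ & $\Theta(k^{-2})$ & Theorem \ref{clust}\\
$k\ge2$, $\lambda M>1$ & $\Theta(1)$ & Theorem \ref{clust}\\
\bottomrule
\end{tabular}
\end{center}

The constant $1/4$ does not depend on the axis bounds. The constants in the last two rows depend on $\lambda,\Lambda,M$ only. All three lower bounds hold for data that admit a perfect fit.

Section \ref{motiv} uses an example to explain the constant. Section \ref{method} sets up the problem and the algorithm. Section \ref{theory} proves the matching bounds for one ellipsoid and draws a statistical consequence. Section \ref{ext} treats clustering, and Section \ref{con} lists what remains open. Two proofs are deferred to the appendix.

\section{Motivating Example}\label{motiv}
Consider fitting a unit sphere to the vertices of the cube $\{\pm1/\sqrt{2p}\}^p$. Every vertex has squared norm $1/2$. Started at the sample mean, the PEA iteration never moves, and its loss is $(1-1/\sqrt2)^2$ in every dimension.

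A center $\mu$ with $\|\mu\|^2=1/2$ does much better. Then $\|x-\mu\|^2=1-2\langle x,\mu\rangle$, so the residual is approximately $-\langle x,\mu\rangle$. Its mean square is $1/(4p)$. If the data had one more coordinate, identically zero, we could move the center along that coordinate and fit every point exactly.

Our algorithm supplies such a coordinate and then removes it. We show that, to first order, the removal never costs more than it does here. Our lower bound adds a small fraction of points to a similar dataset. These points let the center move far enough at no cost if a given formula is satisfiable, and otherwise force nearly all of the movement into the directions of the cube.

\section{Principal Ellipsoid Analysis with an Extra Coordinate}\label{method}
\subsection{Problem Formulation}
Fix rationals $0<\lambda<\Lambda$. A dataset is a list $x_1,\dots,x_n\in\mathbb Q^p$, with repetitions allowed. Averages over the list are denoted by $\Pn$ or by a bar, and $B(M)$ is the closed Euclidean ball of radius $M$ about the origin. Products $w\circ x$ and quotients $x/w$ are taken entrywise. The PEA problem is
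\[
\OPT=\min_{\mu\in\R^p,\ w\in[\lambda,\Lambda]^p}\Phi(\mu,w),
\qquad
\Phi(\mu,w)=\Pn\big(\|w\circ(x-\mu)\|-1\big)^2 .
\]
Multiplying the data and the center by $\lambda$, and dividing $w$ by $\lambda$, preserves $\Phi$. \emph{In all proofs we therefore take $\lambda=1$}, and write $L=\Lambda^2$ and $\tau=L-1>0$.

PEA on the points $(x_i,0)\in\R^{p+1}$ amounts to minimizing
\[
\widetilde\Phi(\mu,w,s)=\Pn\Big(\sqrt{\|w\circ(x-\mu)\|^2+s}-1\Big)^2
\]
over $\mu$, $w$ and $s\ge0$. We denote the minimum by $\REL$. Both minima exist by coercivity, and $\REL\le\OPT$.

\subsection{Optimization}
For each $d$, let $\mathcal H_d$ be a list of vectors in $\{\pm1\}^d$ whose uniform distribution is symmetric under negation and has unbiased, four-wise independent entries. Such a list can be built in time polynomial in $d$: take the construction of \citet{abi} and append the negatives. For $\omega$ uniform on $\mathcal H_d$ and any $z\in\R^d$,
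\begin{equation}\label{mom}
\E\langle z,\omega\rangle^2=\|z\|^2,\qquad \E\langle z,\omega\rangle^4\le3\|z\|^4 .
\end{equation}

Steps 1--3 of Algorithm \ref{algo} are the closed-form updates of \citet{pea}. We have added the lifting and the rounding.

\begin{algorithm}[h]
\caption{Lifted PEA}\label{algo}
\begin{algorithmic}
\State \textbf{Lift}: Replace each $x_i$ by $(x_i,0)$. Set $w=(\lambda,\dots,\lambda)$ and $\mu=(0,\dots,0,-1/\lambda)$.
\For{$T$ iterations}
\State \textbf{Step 1}: $u_i\gets w\circ(x_i-\mu)/\|w\circ(x_i-\mu)\|$ for all $i$.
\State \textbf{Step 2}: $\mu\gets\bar x-\bar u/w$.
\State \textbf{Step 3}: $w\gets$ a minimizer of $\Pn\|w\circ(x-\mu)-u\|^2$ over $[\lambda,\Lambda]^{p+1}$.
\EndFor
\State \textbf{Round}: Delete the last coordinate. Return $w$ and the center with the smallest $\Phi$ among
\[
\mu+t\,\omega/w,\qquad \omega\in\mathcal H_p,\quad t\in\{0,p^{-2},2p^{-2},\dots,1\}.
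\]
\end{algorithmic}
\end{algorithm}

Each step minimizes $\Pn\|w\circ(x-\mu)-u\|^2$ over one block of variables, with the $u_i$ constrained to be unit vectors. Hence the PEA objective never increases. If the data lie in $B(M)$, Step 2 produces a center in $B(M+1/\lambda)$. In particular, $\REL$ is attained at a lifted center in that ball. To see this, apply Steps 1--2 to any minimizer, choosing $u_i$ arbitrarily if $x_i=\mu$.

\section{Theoretical Analysis}\label{theory}
\subsection{A Short Exposition on Label Cover}\label{lc}
A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges satisfied by one labeling. We write $m=|E|$.

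\medskip
\noindent\textbf{Theorem} \citep{mr}. \emph{For every fixed $\gamma>0$, there is a polynomial-time reduction from 3SAT formulas of size $N$ to Label Cover instances with $N^{1+o(1)}$ edges and with $|\Sigma|$ bounded in terms of $\gamma$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.}
\medskip

The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ \citep{ipz}.

We will express labelings by linear equations. Put $I=(U\cup V)\times\Sigma$, and write $y(S)=\sum_{i\in S}y_i$ for $y\in\R^I$. The \emph{rows} of an edge $e=(u,v)$ are the following $|\Sigma|+2$ subsets of $I$:
\[
\{u\}\times\Sigma,\qquad \{v\}\times\Sigma,\qquad
\big(\{u\}\times\pi_e^{-1}(j)\big)\cup\big(\{v\}\times(\Sigma\setminus\{j\})\big)\quad(j\in\Sigma).
\]
A vector $y\in\{0,1\}^I$ has $y(S)=1$ for all rows of $e$ exactly when it selects one label at each endpoint and these labels satisfy $e$. When the value is small, fractional solutions must be short.

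\begin{lem}\label{frac}
Suppose the value is at most $\gamma$. If $y\in[0,1]^I$ and $|y(S)-1|\le\delta\le1/2$ for every row $S$, then
\[
\sum_{(u,v)\in E}\ \sum_{j\in\Sigma}y_{v,j}^2\le m(\gamma+C\delta),
\]
where $C$ depends only on $|\Sigma|$.
\end{lem}
\begin{proof}
Normalize $y$ to a probability vector at each vertex, which changes each entry by $O(\delta)$. Draw the labels independently from these vectors. Subtracting two rows of $e=(u,v)$ gives $\sum_{i\in\pi_e^{-1}(j)}y_{u,i}=y_{v,j}+O(\delta)$. So $e$ is satisfied with probability $\sum_jy_{v,j}^2+O(\delta)$. The expected number of satisfied edges is at most $\gamma m$.
\end{proof}

\subsection{Approximation Properties of PEA}
We first bound the cost of removing the extra coordinate. No assumption on the data is needed.

\begin{lem}\label{round}
Applied to any $(\mu,w)$, the rounding step returns a center $\mu'$ with
\[
\Phi(\mu',w)\le\min_{s\ge0}\widetilde\Phi(\mu,w,s)+\frac1{4p}+\frac3{2p^2}.
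\]
\end{lem}
\begin{proof}
Let $s$ attain the minimum. If $s=0$, take $t=0$. Otherwise put $z=w\circ(x-\mu)$ and $Q=\|z\|^2+s$. The derivative in $s$ vanishes, so
\begin{equation}\label{foc}
\Pn Q^{-1/2}=1 .
\end{equation}
It follows that $s\le1$, and Jensen's inequality gives $\Pn Q^{-3/2}\ge1$.

Let $t_*=\sqrt{s/p}$, and let $\omega$ be uniform on $\mathcal H_p$. Then $\|z-t_*\omega\|^2=Q(1-h)$, where $h=2t_*\langle z,\omega\rangle/Q$ is symmetric and lies in $[-1,1]$. By \eqref{mom},
\[
\E h^2=\frac{4s(Q-s)}{pQ^2}\le\frac1p,\qquad \E h^4\le\frac3p\,\E h^2 .
\]
The power series of $1-\frac12(\sqrt{1+h}+\sqrt{1-h})$ is even, has nonnegative coefficients, and begins with $h^2/8$. Its other coefficients sum to $1-2^{-1/2}-1/8<1/5$. The function is therefore at most $h^2/8+h^4/5$ on $[-1,1]$, and
\[
\E(\|z-t_*\omega\|-1)^2-(\sqrt Q-1)^2
=2\sqrt Q\,\big(1-\E\sqrt{1-h}\big)
\le\Big(1+\frac5p\Big)\frac{s(Q-s)}{p\,Q^{3/2}} .
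\]
By \eqref{foc},
\[
\Pn\frac{s(Q-s)}{Q^{3/2}}=s\,\Pn Q^{-1/2}-s^2\,\Pn Q^{-3/2}\le s-s^2\le\frac14 .
\]
Thus $f(t)=\E\,\Phi(\mu+t\omega/w,w)$ satisfies $f(t_*)\le\widetilde\Phi(\mu,w,s)+\frac1{4p}+\frac5{4p^2}$. Finally, $f(t)-pt^2$ is concave. Hence at one of the two grid points enclosing $t_*$ we have $f(t)\le f(t_*)+p\cdot p^{-4}/4$.
\end{proof}

In suitable parameters, $\REL$ is the value of a convex program. This yields the following theorem, whose proof is completed in Appendix \ref{appA}.

\begin{thm}\label{upper}
There is a deterministic polynomial-time algorithm that, for every dataset in $\mathbb Q^p$, returns $\mu\in\R^p$ and $w\in[\lambda,\Lambda]^p$ with
\[
\Phi(\mu,w)\le\OPT+\frac1{4p}+\frac2{p^2}.
\]
\end{thm}

For bounded data, a general convex solver is unnecessary. The lifted PEA iteration converges to the global minimum value at a rate free of $n$ and $p$.

\begin{thm}\label{bcd}
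Suppose the data lie in $B(M)$, and run Algorithm \ref{algo} in exact arithmetic. After $T\ge1$ iterations, the lifted objective is at most $\REL+C/\sqrt T$, where $C$ depends only on $\lambda,\Lambda,M$. The output therefore satisfies
\[
\Phi\le\OPT+\frac1{4p}+\frac3{2p^2}+\frac C{\sqrt T}.
\]
\end{thm}
\begin{proof}
We work in $\R^{p+1}$, and $c,C$ denote positive constants depending on $\Lambda,M$. Consider one iteration $(\mu,w)\to(\mu^+,w^+)$, with objective values $F$ and $F^+=F-d$. Put
\[
z=w\circ(x-\mu),\qquad r=\|z\|,\qquad g=z-u=(1-1/r)z,\qquad \nu=\Pn(1/r)-1 .
\]
All centers lie in $B(M+1)$, so $r\le r_0:=\Lambda(2M+1)$.

The last entry $\sigma$ of $z$ is the same for all data points, and initially $\sigma=1$. If $\sigma>0$, then $r\ge\sigma$ and Step 1 is well defined. Step 2 changes $\sigma$ to $\bar u_{p+1}$, and Step 3 leaves $w_{p+1}$ unchanged. Hence at every iteration
\begin{equation}\label{sig}
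\sigma^+=(1+\nu)\sigma\in(0,1],\qquad 1+\nu\ge1/r_0 .
\end{equation}

We have $F=\Pn\|g\|^2$, and Step 2 replaces the residual $g$ by $g-\bar g$. So $\|\bar g\|^2\le d$. Let $(\mu^*,w^*)$ attain $\REL$ with $\|\mu^*\|\le M+1$, and set $h_l=(w_l^{*2}-w_l^2)/w_l$. For $0\le\theta\le1/(1+\Lambda)$, the number $w_l+\theta h_l$ lies between $w_l$ and $w_l^*$. Thus $w+\theta h$ is feasible in Step 3, and
\[
F^+\le\Pn\|g-\bar g+\theta h\circ(x-\mu^+)\|^2
\le F+2\theta\,\Pn\langle g,h\circ(x-\bar x)\rangle+C\theta^2 .
\]
Take $\theta=c\sqrt d$, or let $\theta\to0$ if $d=0$. Using $\|\bar g\|\le\sqrt d$ to replace $\bar x$ by $\mu$, we obtain
\[
\Pn\langle g,h\circ(x-\mu)\rangle\ge-C\sqrt d .
\]

The function $q\mapsto(\sqrt q-1)^2$ is convex and has derivative $1-1/r$ at $q=r^2$. Writing $\Delta=\mu^*-\mu$, we get
\begin{align*}
\REL-F&\ge\Pn\Big[(1-1/r)\big(\|w^*\circ(x-\mu^*)\|^2-r^2\big)\Big]\\
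&=\Pn\langle g,h\circ(x-\mu)\rangle-2\sum_l\frac{w_l^{*2}}{w_l}\Delta_l\bar g_l-\nu\|w^*\circ\Delta\|^2 .
\end{align*}
So the gap $G=F-\REL$ satisfies $G\le C(\sqrt d+\max\{\nu,0\})$. At each iteration, then, either $d\ge cG^2$ or $\nu\ge cG$.

Suppose the final gap is $G_T>0$. An iteration of the first kind raises $1/G$ by at least $c$, so there are at most $1/(cG_T)$ of them. Every other iteration multiplies $\sigma$ by at least $1+cG_T$. By \eqref{sig},
\[
1\ge r_0^{-1/(cG_T)}\,(1+cG_T)^{T-1/(cG_T)} .
\]
Since $G_T\le C$, this gives $T\le C/G_T^2$. Lemma \ref{round} gives the last assertion.
\end{proof}

\subsection{Optimality of the Constant}
We now prove the main lower bound.

\begin{thm}\label{hard}
Fix rationals $0<\lambda<\Lambda$ and $0<\epsilon<1/4$. Given a dataset in $B(1/(\sqrt2\lambda))\subset\R^p$, it is NP-hard to distinguish
\[
\OPT=0\qquad\text{from}\qquad \OPT\ge\Big(\frac14-\epsilon\Big)\frac1p .
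\]
In the second case, the bound on the loss may even be required for all rotated ellipsoids with half-axes in $[1/\Lambda,1/\lambda]$. Under ETH, for no $\alpha>0$ can the cases be distinguished in time $2^{p^{1-\alpha}}$ times a polynomial in the input length.
\end{thm}
\begin{proof}
Fix a rational $\gamma\in(0,\epsilon)$, and start from a Label Cover instance whose value is $1$ or at most $\gamma/2$. We may assume that it has many edges. By duplicating some edges once, we make $m$ twice a square. The value is then $1$ or at most $\gamma$, and $\beta=1/\sqrt{2m}$ is rational. Let $K$ be a large integer constant, to be chosen last, and put $P=K^2m$. Constants in $O(\cdot)$ may depend on $\gamma,\Lambda,|\Sigma|$, but not on $K$ or $m$.

\medskip\noindent\emph{Construction.}
A point has four groups of coordinates,
\[
x=(\xi,\chi,\zeta,\eta)\in\R^I\times\R^{E\times\Sigma}\times\R^4\times\R^P .
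\]
Thus $P\le p\le P+O(m)$. Unspecified coordinates are zero.

The \emph{bulk} distribution has $\eta=(\beta/K)\omega$, with $\omega$ uniform on $\mathcal H_P$. Its points have $\|\eta\|^2=1/2$.

A \emph{test} is the distribution obtained from a single point by giving its nonzero $\xi$ and $\zeta$ entries independent uniform signs. Fix a rational $t_0>0$ with $t_0^2(2|\Sigma|+\tau)\le1/2$. Choose an integer power $t$ of $2$ such that
\[
h:=\frac{\tau t^2}{2\beta}\in\Big[\frac1{32},\frac18\Big].
\]
For each edge $e=(u,v)$, we list the following tests.
\begin{itemize}
\item Two \emph{scale tests}: $\zeta=(1,1,0,0)/(2\Lambda)$ and $\zeta=(0,0,1,1)/(2\Lambda)$.
\item One \emph{row test} for each row $S$ of $e$:
\[
\xi=t_0\mathbf 1_S,\qquad L\|\zeta\|^2=\tfrac12-t_0^2(|S|+\tau).
\]
\item Two \emph{link tests} for each $j\in\Sigma$, indexed by $\kappa\in\{1,2\}$:
\[
\xi_{v,j}=\kappa t,\qquad \chi_{e,j}=\kappa^2h,\qquad L\|\zeta\|^2=\tfrac12-\kappa^2t^2-\kappa^4h^2 .
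\]
\end{itemize}
For large $m$, each prescribed value of $\|\zeta\|^2$ is a nonnegative rational whose numerator and denominator are bounded by a polynomial in $m$. By Lagrange's four-square theorem, a suitable $\zeta\in\mathbb Q^4$ exists, and exhaustive search finds one in polynomial time. All the points have squared norm at most $1/2$.

Give the bulk mass $1-\gamma$, and divide mass $\gamma$ equally among the $(3|\Sigma|+4)m$ listed tests. The point masses have a common denominator polynomial in $m$. Repeating points accordingly produces the dataset.

\medskip\noindent\emph{Value one.}
Let $y\in\{0,1\}^I$ encode a satisfying labeling, and put
\[
q(x)=\sum_{i\in I}(1+\tau y_i)\xi_i^2+\sum_{e=(u,v)}\sum_{j}(\chi_{e,j}-\beta y_{v,j})^2+L\|\zeta\|^2+\|\eta\|^2 .
\]
This has the form $\|w\circ(x-\mu)\|^2$ with $w\in\{1,\Lambda\}^p$, and $q(0)=\beta^2m=1/2$. Hence $q=1$ on the bulk and on the scale tests. The same holds on the row tests because $y(S)=1$, and on the link tests because $\tau t^2=2\beta h$. So $\OPT=0$.

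\medskip\noindent\emph{Value at most $\gamma$.}
Let $q(x)=(x-\mu)^\top A(x-\mu)$, where $A$ is any symmetric matrix with eigenvalues in $[1,L]$. Write $a_l\in[1,L]$ for its diagonal entries, and put $b=A\mu$. Then
\begin{equation}\label{center}
q(x)=x^\top Ax-2\langle b,x\rangle+q(0),\qquad q(0)=b^\top A^{-1}b\le\|b\|^2 .
\end{equation}
We may assume that the loss $\Pn(\sqrt q-1)^2$ is at most $1/P$. Then $\sqrt q\le2$ at some data point. Since $\sqrt q$ is $\Lambda$-Lipschitz, it is $O(1)$ on all the data, and so $|q-1|=O(|\sqrt q-1|)$ there. Summing over the listed tests $\mathcal T$, we obtain
\begin{equation}\label{budget}
\sum_{\mathcal T}\E_{\mathcal T}(q-1)^2=O(m/P)=O(K^{-2}),\qquad \E_{\rm bulk}(q-1)^2=O(1/P).
\end{equation}
The off-diagonal entries of $A$ do not contribute to the mean of $q$ under any test or under the bulk.

\smallskip\noindent\emph{Step 1: the scale.}
The bulk mean of $q$ is at least $q(0)+1/2$, so $q(0)\le1/2+O(P^{-1/2})$. Each scale test is listed $m$ times, so its mean squared error is $O(1/P)$. The first one gives
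\[
q(0)+\frac{a_{\zeta_1}+a_{\zeta_2}}{4L}=1+O(P^{-1/2}),
\]
and the second gives the same for $\zeta_3,\zeta_4$. Since every $a_l\le L$, it follows that
\begin{equation}\label{scale}
q(0)=\tfrac12+O(P^{-1/2}),\qquad a_{\zeta_l}=L+O(P^{-1/2})\quad(1\le l\le4).
\end{equation}

\smallskip\noindent\emph{Step 2: the axes encode a fractional labeling.}
Put $y_i=(a_i-1)/\tau\in[0,1]$ for $i\in I$. By \eqref{scale}, the test of a row $S$ has
\[
\E_{\mathcal T}(q-1)=\tau t_0^2\,(y(S)-1)+O(P^{-1/2}).
\]
Thus $|y(S)-1|=O(1/K)$ for every row. For large $K$, Lemma \ref{frac} gives
\begin{equation}\label{short}
\beta^2\sum_{(u,v)\in E}\sum_jy_{v,j}^2\le\frac\gamma2+O(1/K).
\end{equation}
For $i\in S$, the same test has $\E_{\mathcal T}[\operatorname{sign}(\xi_i)(q-1)]=-2t_0b_i$. By Bessel's inequality, $4t_0^2\sum_{i\in S}b_i^2\le\E_{\mathcal T}(q-1)^2$. The rows cover $I$, so $\|b_\xi\|^2=O(K^{-2})$. The scale tests give $\|b_\zeta\|^2=O(K^{-2})$ in the same way.

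\smallskip\noindent\emph{Step 3: the center follows the axes.}
By \eqref{scale}, the link test indexed by $(e,j,\kappa)$ has
\[
\E_{\mathcal T}(q-1)=2\kappa^2h\,(\beta y_{v,j}-b_{e,j})+\kappa^4h^2(a_{e,j}-1)+O(P^{-1/2}).
\]
Sixteen times the mean for $\kappa=1$, minus the mean for $\kappa=2$, equals $24h(\beta y_{v,j}-b_{e,j})+O(P^{-1/2})$. Squaring, summing and using \eqref{budget}, we find
\[
\sum_{e,j}(b_{e,j}-\beta y_{v,j})^2=O(K^{-2})+O(m/P)=O(K^{-2}).
\]
Together with \eqref{short}, this gives $\|b_\chi\|^2\le\gamma/2+O(1/K)$. By \eqref{center} and \eqref{scale}, the remaining length of $b$ must lie in the bulk coordinates:
\begin{equation}\label{beta}
\|b_\eta\|^2\ge\frac{1-\gamma}2-O(1/K).
\end{equation}

\smallskip\noindent\emph{Step 4: the loss on the bulk.}
Expectations are now taken over the bulk. There $q=Q-2H$, where $Q=q(0)+x^\top Ax>0$ is even in $\eta$ and $H=\langle b_\eta,\eta\rangle$ is odd. Put $r_\pm=\sqrt{Q\pm2H}$. Since $(r_++r_-)^2\le4Q$,
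\[
\frac{(r_+-1)^2+(r_--1)^2}2\ge\frac{(r_+-r_-)^2}4=\frac{4H^2}{(r_++r_-)^2}\ge\frac{H^2}Q .
\]
By symmetry, the mean loss on the bulk is at least $\E[H^2/Q]$. Symmetry also gives $\E(Q-1)^2\le\E(q-1)^2=O(1/P)$. By \eqref{mom}, $\E H^2=\|b_\eta\|^2/(2P)$ and $\E H^4\le3(\E H^2)^2$. Two applications of the Cauchy--Schwarz inequality now yield
\[
\E\frac{H^2}Q\ge\frac{(\E H^2)^2}{\E[H^2Q]}
\ge\frac{(\E H^2)^2}{\E H^2+\sqrt{\E H^4\,\E(Q-1)^2}}
\ge\frac{\|b_\eta\|^2}{2P}\big(1-O(P^{-1/2})\big).
\]
The bulk has mass $1-\gamma$. By \eqref{beta},
\[
\Pn(\sqrt q-1)^2\ge\frac{(1-\gamma)^2-O(1/K)}{4P}\ge\Big(\frac14-\epsilon\Big)\frac1p
\]
once $K$ is large enough. This proves NP-hardness. A formula of size $N$ leads to $p=N^{1+o(1)}$, which proves the assertion under ETH.
\end{proof}

The excess risk bound in Theorem 3 of \citet{pea} is $o(1/p)$ when $n=p^4$. No efficient estimator can share that guarantee, unless $\mathrm{NP}=\mathrm{RP}$.

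\begin{cor}
Fix $0<\epsilon<1/4$, and suppose $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time estimator using $p^{O(1)}$ samples has excess PEA risk at most $(1/4-\epsilon)/p$, with probability at least $2/3$, for all $p$ and all finitely supported distributions on $\mathbb Q^p\cap B(1/\lambda)$. This remains true for distributions whose optimal risk is zero.
\end{cor}
\begin{proof}
Take a dataset from Theorem \ref{hard} with $\epsilon/2$ in place of $\epsilon$, and run the estimator on independent draws from it. Evaluate the loss of the output on the whole dataset to accuracy $\epsilon/(8p)$. Accept if the output is admissible and the computed loss is below $(1/4-3\epsilon/4)/p$. Satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable formulas are never accepted.
\end{proof}

\section{Extension to Clustering}\label{ext}
With $k$ ellipsoids, the objective is
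\[
\Psi=\Pn\min_{1\le j\le k}\big(\|w_j\circ(x-\mu_j)\|-1\big)^2,\qquad w_j\in[\lambda,\Lambda]^p .
\]
Let $\OPT_k$ be its minimum. Already for $k=2$, the achievable error no longer decreases with the dimension. Its dependence on $k$ is governed by whether the ball $B(M)$ fits inside one admissible ellipsoid.

\begin{thm}\label{clust}
Fix rationals $0<\lambda<\Lambda$ and $M>0$. Put $\epsilon_k=k^{-2}$ if $\lambda M\le1$, and $\epsilon_k=1$ if $\lambda M>1$. There are constants $c,C>0$, depending only on $\lambda,\Lambda,M$, such that the following hold for every fixed $k\ge2$.
\begin{enumerate}
\item[(a)] In each dimension, one explicit choice of $k$ admissible spheres has $\Psi\le C\epsilon_k$ on every dataset in $B(M)$.
\item[(b)] For datasets in $B(M)\subset\R^p$, with $p$ part of the input, it is NP-hard to distinguish $\OPT_k=0$ from $\OPT_k\ge c\epsilon_k$.
\end{enumerate}
\end{thm}

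Thus, unless $\mathrm P=\mathrm{NP}$, the worst-case error of every polynomial-time method is at least a constant fraction of the error of a method that ignores the data. The proof is in Appendix \ref{appB}.

\section{Conclusion}\label{con}
For one ellipsoid, the best worst-case additive error in polynomial time is asymptotic to $1/(4p)$, unless $\mathrm P=\mathrm{NP}$. On bounded data, a small modification of the PEA iteration attains it. For clustering we have found the order of the threshold, but not its leading constant. The sharp constant for one ellipsoid also remains open for data confined to a ball of radius less than $1/(\sqrt2\lambda)$. Our reductions store a labeling in the axis lengths, so they do not cover $\lambda=\Lambda$. They also leave room for better guarantees under particular sampling models.

\begin{thebibliography}{99}
\bibitem[Alon et~al.(1986)]{abi} Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7.
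\bibitem[Awasthi et~al.(2015)]{awasthi} Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A.~K. (2015). The hardness of approximation of Euclidean $k$-means. arXiv:1502.03316.
\bibitem[Beck et~al.(2008)]{bsl} Beck, A., Stoica, P., and Li, J. (2008). Exact and approximate solutions of source localization problems. \emph{IEEE Transactions on Signal Processing}, 56.
\bibitem[Bellare and Rogaway(1995)]{br} Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. \emph{Mathematical Programming}, 69.
\bibitem[Brieden(2002)]{brieden} Brieden, A. (2002). Geometric optimization problems likely not contained in APX. \emph{Discrete \& Computational Geometry}, 28.
\bibitem[Calafiore(2002)]{calafiore} Calafiore, G. (2002). Approximation of $n$-dimensional data using spherical and ellipsoidal primitives. \emph{IEEE Transactions on Systems, Man, and Cybernetics A}, 32.
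\bibitem[de~Leeuw(1993)]{deleeuw} de Leeuw, J. (1993). Fitting distances by least squares. Technical report, UCLA.
\bibitem[Deshpande et~al.(2011)]{dtv} Deshpande, A., Tulsiani, M., and Vishnoi, N.~K. (2011). Algorithms and hardness for subspace approximation. In \emph{SODA}.
\bibitem[Gr\"otschel et~al.(1988)]{gls} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Guruswami et~al.(2016)]{grsw} Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Transactions on Algorithms}, 12.
\bibitem[Impagliazzo et~al.(2001)]{ipz} Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63.
\bibitem[Koehler and Sohn(2026)]{ks} Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
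\bibitem[Kumar et~al.(2010)]{kss} Kumar, A., Sabharwal, Y., and Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. \emph{Journal of the ACM}, 57.
\bibitem[Melikechi and Dunson(2023)]{ctef} Melikechi, O. and Dunson, D.~B. (2023). Ellipsoid fitting with the Cayley transform. arXiv:2304.10630.
\bibitem[Misiakiewicz and Wen(2026)]{mw} Misiakiewicz, T. and Wen, G.~G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem[Moshkovitz and Raz(2010)]{mr} Moshkovitz, D. and Raz, R. (2010). Two-query PCP with subconstant error. \emph{Journal of the ACM}, 57.
\bibitem[Paul et~al.(2020)]{pea} Paul, D., Chakraborty, S., Li, D., and Dunson, D. (2020). Principal Ellipsoid Analysis (PEA): Efficient non-linear dimension reduction \& clustering. arXiv:2008.07110.
\bibitem[Saunderson et~al.(2012)]{scpw} Saunderson, J., Chandrasekaran, V., Parrilo, P.~A., and Willsky, A.~S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220.
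\bibitem[Sidorenko et~al.(2018)]{sidorenko} Sidorenko, J., Doktorski, L., Schatz, V., Scherer-Negenborn, N., and Arens, M. (2018). Improved Time of Arrival measurement model for non-convex optimization. arXiv:1801.03266.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{upper}}\label{appA}
We use the following consequence of the ellipsoid method \citep[Section 4.3]{gls}. Suppose a convex body has a polynomial-time membership test, and explicit rational balls contained in it and containing it are given. Then a rational linear function can be minimized over the body to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$. The output can be made exactly feasible by contracting it slightly toward the center of the inner ball.

Compute an integer $M\ge1$, of polynomial bit length, that bounds the norms of the data. Introduce the variables
\[
a_l=w_l^2,\qquad b_l=a_l\mu_l,\qquad c=s+\sum_l b_l^2/a_l .
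\]
The quantities
\[
Q_i=\|w\circ(x_i-\mu)\|^2+s=\sum_l(a_lx_{il}^2-2b_lx_{il})+c
\]
are linear in $(a,b,c)$. Some lifted minimizer has its center in $B(M+1)$, and hence has $c\le L(M+1)^2$. Therefore $\REL$ is the minimum of $\frac1n\sum_i(Q_i-2\rho_i+1)$ over the convex body of points $(a,b,c,\rho)$ satisfying
\[
a\in[1,L]^p,\qquad \sum_l b_l^2/a_l\le c\le L(M+1)^2,\qquad \rho_i^2\le Q_i\quad(1\le i\le n).
\]
Membership is decided by rational arithmetic. The body lies in a ball of radius polynomial in $n,p,M$. It contains a ball of radius $\Omega(M^{-2})$ about the point with $a_l=(1+L)/2$, $b=0$, $c=1$ and $\rho=0$.

We can thus find a feasible point of value at most $\REL+1/(6p^2)$ in polynomial time. Set $\mu=b/a$ and $s=c-\sum_lb_l^2/a_l$. Approximate each $\sqrt{a_l}$ by a rational $w_l\in[1,\Lambda]$. Polynomially many bits suffice to ensure $\widetilde\Phi(\mu,w,s)\le\REL+1/(3p^2)$. Now evaluate each of the polynomially many rounding candidates to accuracy $1/(12p^2)$, and keep the best. By Lemma \ref{round}, its loss is at most
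\[
\REL+\frac1{3p^2}+\frac1{4p}+\frac3{2p^2}+\frac1{6p^2}\le\OPT+\frac1{4p}+\frac2{p^2}.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{clust}}\label{appB}
Again $\lambda=1$. For an ellipsoid $(\mu,w)$, put $r(x)=\|w\circ(x-\mu)\|$ and call $|r(x)-1|$ its \emph{residual} at $x$. Note that $r(x)\ge\|x-\mu\|$. We write $\mathbf e_i$ for the standard basis vectors.

\paragraph{Part (a).}
Suppose $M\le1$. For $x\in B(M)$, the function $t\mapsto\|x-t\mathbf e_1\|$ is at most $1$ at $t=0$ and at least $1$ at $t=2$. It therefore equals $1$ somewhere in $[0,2]$. One of the unit spheres centered at $(2j-1)\mathbf e_1/k$, $1\le j\le k$, then has residual at most $1/k$ at $x$. If $M>1$, the unit sphere at the origin has loss at most $M^2$.

\paragraph{Part (b): construction.}
We reduce from Label Cover with $\gamma=1/2$, so that $|\Sigma|$ is an absolute constant. All constants below depend only on $\Lambda$ and $M$.

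Call a point \emph{allowed} if its norm is less than $M$ and, in the case $M>1$, greater than $1$. Choose an allowed rational point $o=(\rho,0)\in\R^2$ with $\rho>0$, and put
\[
c_\pm=o+(3/5,\pm4/5).
\]
Then $\|c_\pm\|>1$. The unit circles about $c_+$ and $c_-$ cross transversally at $o$, with tangents $(4/5,\mp3/5)$. On each circle, choose a short closed arc $\Gamma_\pm$ near $o$ that consists of allowed points and lies strictly outside the other circle. Parametrize it injectively by $g_\pm:[0,1]\to\Gamma_\pm$, using rational functions with rational coefficients and nonvanishing velocity. If the arcs are close enough to $o$ and suitably oriented, there is $c_1>0$ such that
\begin{equation}\label{trans}
\langle Dg_\pm(t),g_\pm'(t)\rangle\ge c_1
\end{equation}
for all $t\in[0,1]$ and all diagonal matrices $D$ with entries in $[1,L]$. Indeed, the inner product of $Do$ with either tangent is at least $4\rho/5$.

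A \emph{block} is a copy of $\R^2\times\R^I$. We place two further kinds of allowed points in it. Their existence uses the fact that an ellipsoid defined over $\mathbb Q$ with one rational point has a dense set of rational points.
\begin{itemize}
\item Choose small rationals $h,t_1>0$ with $(3/5-h)^2+t_1^2=9/25$, and put $o'=o+(h,0)$. Then $\|o'-c_\pm\|^2=1-t_1^2$. The \emph{bit points} of $i\in I$ are $(o',t_1\mathbf e_i)$ and $(o',t_1\mathbf e_i/\Lambda)$.
\item The \emph{row point} of a row $S$ is $(o_S,t_S\mathbf 1_S)$. Here $(o_S,t_S)$ is a rational point close to $(g_+(0),0)$, depending only on $|S|$, with
\[
t_S>0,\qquad \|o_S-c_+\|^2+t_S^2(|S|+\tau)=1,\qquad \|o_S-c_-\|>1 .
\]
\end{itemize}
For an edge $e$, let $G_e$ list the bit points of all indices at its two endpoints, together with the points of its rows. This list has constant size.

Take $\lceil k/2\rceil$ blocks on disjoint sets of coordinates. The first $\lfloor k/2\rfloor$ are \emph{full}: they carry both arcs and all the lists $G_e$. If $k$ is odd, the last block carries only $\Gamma_+$. There are $k$ arcs in total. Half of the mass is uniform on the points $g_\pm(i/N)$, $1\le i\le N$, of these arcs, where $N=O(k)$ is fixed below. The other half chooses a full block, an edge $e$ and a point of $G_e$ uniformly. This defines a rational dataset of polynomial size in $B(M)$.

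\paragraph{Value one.}
Let $y$ encode a satisfying labeling. To each arc $\Gamma_\pm$, assign an ellipsoid centered at the point $c_\pm$ of its block. On the $\R^I$ coordinates of that block, give it squared weights $1+\tau y_i$ for the sign $+$ and $1+\tau(1-y_i)$ for the sign $-$. All other weights are $1$. Each arc lies on its own ellipsoid, and each row point lies on the $+$ ellipsoid. In coordinate $i$, one ellipsoid has weight $1$ and the other has weight $\Lambda$, so both bit points are fitted. Hence $\OPT_k=0$.

\paragraph{Value at most one half: five geometric facts.}
We will bound from below the loss truncated at $1$. An ellipsoid with $\|\mu\|>M+2$ has residual greater than $1$ on all the data. We may therefore assume that all $k$ centers lie in $B(M+2)$.

Say that an ellipsoid is \emph{near} a block if the projection of its center onto that block has norm at least $\alpha$. It is near at most $n_0=\lceil(M+2)^2/\alpha^2\rceil$ blocks. Say that it is \emph{locked} to an arc $\Gamma_\pm$ if $\|\mu-c_\pm\|\le\delta$ in $\R^p$ and its two weights in the plane of the arc are at most $1+\delta$. We first choose $\alpha$ and a constant $c_0\in(0,1)$ small enough, and then choose $\delta<c_0$ small enough, so that the following hold.

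\begin{enumerate}
\item[F1] \emph{Suppose an ellipsoid is not near a block, and let $\theta\le1$. On each arc of that block, the parameters with residual at most $\theta$ lie in an interval of length $4\theta/c_1$.}

By \eqref{trans}, the derivative of $r^2(g_\pm(t))$ is at least $2c_1-O(\alpha)\ge c_1$. The residual is at most $\theta$ only if $r^2\in[(1-\theta)^2,(1+\theta)^2]$.

\item[F2] \emph{If $M>1$, an ellipsoid that is not near a block has residual at least $c_0$ on the data of that block.}

Here $r(x)\ge\|x\|-\alpha$, and the norms of the data exceed $1$ by a constant.

\item[F3] \emph{An ellipsoid is locked to at most one arc. If locked, it has residual at least $c_0$ on the data of all other blocks and on the other arc of its own block. If locked to $\Gamma_-$, it also has residual at least $c_0$ on the row points.}

The centers belonging to different arcs are more than $1$ apart. At each listed point, $\|x-c_\pm\|$ exceeds $1$ by a constant. For other blocks, this follows from orthogonality and $\|c_\pm\|>1$. Now use $r(x)\ge\|x-c_\pm\|-\delta$.

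\item[F4] \emph{Suppose two ellipsoids are locked to the two arcs of a full block. For at least half of the edges $e$, some point of $G_e$ has residual greater than $\delta$ for both.}

On the data $(z,\xi)$ of this block,
\[
r_\pm^2(z,\xi)=\|z-c_\pm\|^2+\sum_iw_{\pm,i}^2\xi_i^2+O(\delta).
\]
Put $y_i=(w_{+,i}^2-1)/\tau$, and round $y$ to a nearest $\hat y\in\{0,1\}^I$. Suppose every point of $G_e$ has residual at most $\delta$ for one of the two ellipsoids. For each index $i$ at an endpoint of $e$, the bit points force one of $w_{+,i}^2,w_{-,i}^2$ to be $1+O(\delta)$ and one to be $L+O(\delta)$. For small $\delta$ these are different ellipsoids, so $y_i=\hat y_i+O(\delta)$. By F3, the row points must be fitted by the $+$ ellipsoid, which gives $y(S)=1+O(\delta)$. Hence $\hat y(S)=1$ for all rows of $e$. The vector $\hat y$ does not depend on $e$, so this can happen for at most half of the edges.

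\item[F5] \emph{For each $\ell>0$ there is $\theta_0>0$, independent of $p$, with the following property. If an ellipsoid is not locked to an arc, then the parameters of that arc with residual at most $\theta_0$ are covered by four intervals of length $2\ell$.}

On the plane of the arc, $r^2(z)=w_1^2(z_1-\mu_1)^2+w_2^2(z_2-\mu_2)^2+s$, where $s$ is at least the squared distance from $\mu$ to that plane. The five numbers $w_1,w_2,\mu_1,\mu_2,s$ range over a compact set independent of $p$. If the claim fails, there is a sequence of unlocked ellipsoids whose residuals tend to zero at five $\ell$-separated parameters. Pass to a convergent subsequence. The limiting conic $r^2=1$ shares five distinct points with the circle, so
\[
r^2(z)-1=\kappa\,(\|z-c_\pm\|^2-1)
\]
for some $\kappa$. Comparing coefficients gives $w_1^2=w_2^2=\kappa\ge1$, $(\mu_1,\mu_2)=c_\pm$ and $s=1-\kappa\ge0$. Thus $\kappa=1$ and $s=0$. Late terms of the subsequence are then locked, a contradiction.
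\end{enumerate}

\paragraph{Value at most one half: counting.}
Fix $\ell=1/(256n_0)$ in F5, and set $N=4(16n_0+k)$. Call an arc \emph{free} if no ellipsoid is locked to it, and let $f$ be the number of free arcs. Select one locked ellipsoid for each of the other arcs. Exactly $f$ ellipsoids remain, and we call them \emph{spare}.

Suppose $f\ge1$. Each spare ellipsoid is near the blocks of at most $2n_0$ arcs. So at least $f/2$ free arcs have at most $4n_0$ spare ellipsoids near their block. Consider such an arc, and put
\[
\theta=\begin{cases}
\min\{\theta_0,\ c_0/2,\ c_1/(32f)\},&M\le1,\\
\min\{\theta_0,\ c_0/2\},&M>1.
\end{cases}
\]
We bound the set of parameters at which some ellipsoid has residual at most $\theta$. By F3, the selected ellipsoids contribute nothing. By F5, the near spare ellipsoids contribute at most $16n_0$ intervals, of total length at most $1/8$. The other spare ellipsoids contribute nothing if $M>1$, by F2. If $M\le1$, they contribute at most $f$ intervals, of total length at most $1/8$, by F1.

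An interval of length $a$ contains at most $aN+1$ grid parameters. The covered fraction of the grid is therefore at most $1/4+(16n_0+f)/N\le1/2$. Each arc has mass $1/(2k)$, so $\Psi\ge f\theta^2/(8k)$. That is,
\begin{equation}\label{arcs}
\Psi\ge\frac c{kf}\ge\frac c{k^2}\quad\text{if }M\le1,
\qquad\qquad
\Psi\ge\frac{cf}k\quad\text{if }M>1 .
\end{equation}

Call a full block \emph{clean} if neither of its arcs is free and no spare ellipsoid is near it. At most $(n_0+1)f$ full blocks are not clean. Suppose $f=0$ or $M>1$. By F2 and F3, every ellipsoid other than the two selected for a clean block has residual at least $c_0$ on that block. By F4, the mean loss over its lists $G_e$ is then at least $\delta^2/(2|G_e|)$. So $\Psi\ge c$ whenever at least half of the full blocks are clean.

If $M\le1$, either $f\ge1$ and \eqref{arcs} applies, or $f=0$ and all full blocks are clean. In both cases $\Psi\ge c/k^2$. If $M>1$, either at least half of the full blocks are clean, or $f>\lfloor k/2\rfloor/(2n_0+2)$ and \eqref{arcs} applies. In both cases $\Psi\ge c$. \qed

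\end{document}
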